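# Minimax Rate for Learning From Pairwise Comparisons When Specimens Can Be Reused

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bradley-Terry-Luce and Thurstone models, comparing two items amounts to drawing a random specimen of each and reporting which is better. Suppose the ratios of item qualities are bounded. With $k$ comparisons of fresh specimens on each edge of a graph, the minimax squared error for large $k$ is known to be of order $R/k$, where $R$ is the average effective resistance.

We show that reusing specimens changes this law. Let each edge rank $k$ specimens of each endpoint, and let a specimen appear on two edges. For every connected graph on $n$ items and every $k\ge C\log n$, the minimax squared error for the log quality ratio of items $s,t$ is of order $\min\{1,(1/d_s+1/d_t)/k+R_{st}/k^3\}$, where $d_s,d_t$ are their degrees. A weighted least squares method attains it.

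We also treat a budget of $k$ comparisons per edge, including comparisons between specimens of one item. On bounded-degree graphs, for $k$ at least polylogarithmic and up to logarithmic factors, the optimal resistance term is $R_{st}/k^{3/2}$ for fixed schedules and $R_{st}/k^3$ for adaptive ones. If the judge adds a bounded error of scale $\sigma$ with known Lipschitz density, the adaptive term becomes $R_{st}(\sigma^2/k+1/k^3)$.

## 1. Introduction

Many items can be judged only through their specimens. Text generators are compared through outputs, production lines through products, and cohorts of students through examination scripts. The standard statistical model uses each specimen once. Its errors accumulate along the comparison graph, so distant items are hard to place on a common scale. This paper asks how much of that accumulation remains when specimens can be kept.

Let $G=(\{1,\dots,n\},E)$ be a connected simple graph with $n\ge2$. Item $i$ has quality $w_i=e^{\theta_i}$, where $\theta\in\Theta=[0,\log b]^n$ for a known $b>1$. A specimen $a$ of item $i$ has an unobserved utility

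$$U_a=\theta_i+\xi_a .$$

The $\xi_a$ are independent, and either all standard Gumbel or all standard normal. A comparison on the edge $\{i,j\}$ takes two specimens, each of item $i$ or item $j$, and reports which has larger utility.

With Gumbel noise, a fresh specimen of $i$ beats a fresh specimen of $j$ with probability $w_i/(w_i+w_j)$. This is the Bradley-Terry-Luce (BTL) model (Yellott, 1977). Normal noise gives the Thurstone model. Comparing two fresh specimens of the same item is a fair coin toss, which is useless in these models. It becomes useful under reuse, so we allow it and charge it to the edge.

We write $d_i$ for the degrees, $D=\mathrm{diag}(d_i)$, $L$ for the Laplacian, and $R_{st}$ for effective resistance. We set $R_{\max}=\max R_{st}$ and $R_{\rm avg}=\mathrm{Tr}(L^\dagger)/n$. Error is measured by $E\sin^2(\hat w,w)$ and by the finer quantities

$$\mathrm{Err}(s,t)=E\big[(\hat\theta_s-\hat\theta_t)-(\theta_s-\theta_t)\big]^2 .$$

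### 1.1. Previous work

Negahban *et al.* (2016) and Shah *et al.* (2016) bounded the estimation error in terms of the spectrum of $G$. Hendrickx *et al.* (2019) identified the role of resistance. Our starting point is Hendrickx *et al.* (2020), who determined the large-$k$ minimax rate for $k$ independent BTL comparisons per edge and attained it by least squares with empirical weights. For bounded $b$, their rate is

$$E\sin^2(\hat w,w)\asymp R_{\rm avg}/k. \tag{1}$$

They asked how many comparisons per edge are really needed, and what happens in richer comparison models. Entrywise guarantees on general graphs have since been given by Chen (2023), Han *et al.* (2026), and Yang & Ma (2026). None of these works reuses specimens.

Hajek *et al.* (2014) and Khetan & Oh (2016) study partial rankings, with utilities drawn anew for each ranking. Cattelan (2012) surveys models of dependent comparisons. Aiyer & Shao (2026) study how many repeated comparisons within a user context are needed to rank by average utility. Sharing objects between assessments is also an established practical idea, as in the benchmark performances used to link raters (Myford & Wolfe, 2000). We know of no earlier minimax theory for such sharing on a comparison graph.

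### 1.2. Our contribution

A **$(k,r)$ pool design** assigns to each edge, in advance, a pool of at most $k$ specimens of each endpoint. Each specimen belongs to at most $r$ pools, and the ranking of every pool is observed. The experiment behind (1) uses the same number of specimens per edge, with $r=1$. Sorting a pool takes $O(k\log k)$ comparisons.

All results hold for both noise laws. Positive constants $c,C$ depend only on $b$ unless stated otherwise.

**Theorem 1.** *For every connected $G$ and $k\ge C\log n$, there are a $(k,2)$ pool design and an estimator such that, for all $\theta\in\Theta$ and $u\perp\mathbf 1$,*

$$E\langle u,\hat\theta-\theta\rangle^2\le C\left(\frac{u^TD^{-1}u}{k}+\frac{u^TL^\dagger u}{k^3}\right).\tag{2}$$

*Consequently there is an estimator $\hat w$ with*

$$E\sin^2(\hat w,w)\le C\left(\frac{\mathrm{Tr}(D^{-1})}{nk}+\frac{R_{\rm avg}}{k^3}\right).$$

**Theorem 2.** *Put $\tau=1/(r^2k^3)$. For every connected $G$, every $(k,r)$ pool design, every estimator and all $s\ne t$,*

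$$\sup_{\theta\in\Theta}\mathrm{Err}(s,t)\ge c\min\left\{1,\ \frac{1/d_s+1/d_t}{k}+\tau R_{st}\right\}.\tag{3}$$

*If $k\ge\log n$ and $\tau R_{\max}\log n\le1$, then also*

$$\sup_{\theta\in\Theta}E\sin^2(\hat w,w)\ge c\left(\frac{\mathrm{Tr}(D^{-1})}{nk}+\tau R_{\rm avg}\right).\tag{4}$$

The first term in these bounds is the error we would incur even if all utilities were observed numerically. Thus, once specimens can appear on two edges, the $1/k$ term depends on the graph only through its degrees.

Next we count comparisons and allow an imperfect judge. The judge declares $a$ better than $a'$ when $U_a-U_{a'}+\sigma\zeta>0$. Here $\sigma\in[0,1]$ is known, and $\zeta$ is drawn afresh from a known symmetric Lipschitz density on $\mathbb R$ supported in $[-1,1]$. Constants may depend on that density. Put $\Lambda=\log(nk)$.

**Theorem 3.** *Allow $k$ adaptively chosen comparisons per edge, with arbitrary reuse, and put $\tau=\sigma^2/k+1/k^3$. For every connected $G$ and $k\ge C\Lambda^3$, some protocol satisfies, for all $\theta\in\Theta$ and $s\ne t$,*

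$$\mathrm{Err}(s,t)\le C\Lambda^7\left(\frac{1/d_s+1/d_t}{k}+\tau R_{st}\right).$$

*Conversely, if $\sigma\ge1/k$, both assertions of Theorem 2 hold with this $\tau$ for every protocol. For $\sigma<1/k$, they hold with $c$ depending also on the maximum degree.*

**Theorem 4.** *Let $\sigma=0$, and require the $k$ pairs of specimens compared on each edge to be fixed in advance. For every connected $G$ and $k\ge C\Lambda^3$, some schedule and estimator satisfy, for all $\theta\in\Theta$ and $s\ne t$,*

$$\mathrm{Err}(s,t)\le C\Lambda^2\left(\frac1k+\frac{R_{st}}{k^{3/2}}\right).$$

*Conversely, both assertions of Theorem 2 hold for every such schedule, with $\tau=k^{-3/2}$ and $c$ depending also on the maximum degree.*

In Theorem 4, each comparison between different items has exactly its usual BTL or Thurstone law. The improvement over (1) comes from the dependence between comparisons.

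### 1.3. Remainder of this paper

Section 2 describes the method. Section 3 gives examples and two conjectures, and Section 4 concludes. The proofs follow the references.

## 2. Our approach

We begin with a heuristic on the line graph. Take a specimen of the first item. Among $k$ specimens of the second item, one lies within about $1/k$ of it. Match that specimen to one of the third item, and continue. This carries a utility level along the line with variance $k^{-2}$ per edge. Carrying about $k$ levels and averaging should give $k^{-3}$ per edge. The variance $1/k$ of relating specimens to their item is paid only at the two ends.

Our method implements this idea by giving specimens two roles. *Probes* are shared between pools. *Rulers* are private samples that measure probes: the number of ruler specimens of item $i$ below a probe $a$ gives an estimate of $U_a-\theta_i$. Nearby probes measured by one ruler have nearly the same error, so their difference is measured precisely.

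To limit sharing, we use a **port graph**. Its vertices are the pairs $h=(i,e)$ with $i\in e$. For each $e=\{i,j\}$, join $(i,e)$ to $(j,e)$. Also join the $d_i$ ports of each item by an expander of maximum degree three, whose Laplacian gap is at least an absolute constant when $d_i\ge2$. Such expanders exist in every size, and this replacement construction is standard (Hoory *et al.*, 2006).

The algorithm uses $m=\lfloor k/8\rfloor$, a small constant $\varepsilon$, and a function $g$ that converts counts to utilities. Both $\varepsilon$ and $g$ are specified in the proof.

---

**Algorithm 1: Least squares on specimens**

1. For every edge $\beta$ of the port graph, draw a *batch* of $m$ probes of the item at one of its ends.
2. For every port $(i,e)$, form two rulers. For each, set aside $2m$ specimens of item $i$ and use an independent $\mathrm{Poisson}(m)$ number of them. If any of these numbers exceeds $2m$, output $\hat\theta=0$.
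3. The pool of $e$ consists of the rulers and incident batches of its two ports. Rank every pool. Discard the $\lceil\varepsilon m\rceil$ lowest and highest probes of each batch.
4. At a port $h=(i,e)$, list the retained probes of its incident batches in increasing order as $a_1,\dots,a_M$. Let $N_\ell$ count the specimens of the first ruler below $a_\ell$. Set
$$y_{h0}=g(N_1),\qquad y_{h\ell}=g(N_{\ell+1})-g(N_\ell)\quad(1\le\ell<M).$$
5. Let $K_{h\ell}$ count the specimens of the second ruler between $a_\ell$ and $a_{\ell+1}$, or below $a_1$ when $\ell=0$.
6. Introduce a variable $z$ for each item and each retained probe. With $a_0=i$ at port $(i,e)$, minimize
$$\sum_h\sum_{\ell=0}^{M-1}\frac{\big(z(a_{\ell+1})-z(a_\ell)-y_{h\ell}\big)^2}{1+K_{h\ell}}.\tag{5}$$
Output $\hat\theta_i=z(i)$.

---

Each pool contains at most $8m\le k$ specimens of either endpoint, and each specimen lies in at most two pools.

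### 2.1. Linear time solvability

Problem (5) is a Laplacian system on a connected network with one path $i,a_1,\dots,a_M$ for each port. The network has $O(k|E|)$ edges. Once the $O(k)$ required values of $g$ are tabulated, the solver of Spielman & Teng (2014) gives inverse-polynomial accuracy in time nearly linear in $k|E|$. The table depends on neither the graph nor the data.

### 2.2. Main innovation in the proof

For the upper bound, we never have to find the matchings in the heuristic. By Thomson's principle, it suffices to exhibit a low-energy flow in the network, and that flow may depend on the unobserved utilities. We send the electrical flow of $G$ at a uniformly random utility level, rounded to a probe in each batch. The empirical weights in (5) are typically of constant size and do not concentrate. An exact Poisson identity shows that they cost only a factor of four.

For the lower bound, a slowly varying change of $\theta$ would reverse some nearly tied comparisons. We compensate by moving nearly tied specimens together, using an electrical network whose conductances are roughly the inverse squared utility gaps. Its energy bounds the distinguishability of the two parameters.

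## 3. Examples and Two Conjectures

Consider estimating the log quality ratio of the ends of an $n$-vertex line to a small constant mean squared error. Up to powers of $\log n$, the necessary and sufficient numbers of comparisons per edge are as follows.

| Protocol | Comparisons per edge |
|---|---|
| Fresh specimens | $n$ |
| Reuse, fixed schedule | $n^{2/3}$ |
| Reuse, adaptive | $n^{1/3}$ |
| Reuse, adaptive, judge error $\sigma$ | $\sigma^2n+n^{1/3}$ |

On the two-dimensional grid, Theorem 1 replaces the rate $(\log n)/k$ in (1) by $1/k$. On the three-dimensional grid, resistance is already bounded, and reuse gains at most a constant factor.

We leave two conjectures. First, for $\sigma=0$ and bounded degree, we expect the exact resistance term in Theorem 3 to be $R_{st}(\log k)/k^3$. This is suggested by sorting only the specimens in a utility window of width $1/\log k$.

Second, for unbounded quality ratios, we expect the rate to be a resistance in a network on pairs (item, utility level). Moving between items should be cheap only at levels where both produce many specimens.

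## 4. Conclusions

The rate $R/k$ depends on discarding specimens after use. When they can be shared between two pools, the resistance term is $R/k^3$, sharply up to constants on every connected graph. With an imperfect judge, the part of that term that decays as $1/k$ is due to the judge alone.

Our constants depend on $b$, unlike those of Hendrickx *et al.* (2020). Our bounds for comparison budgets have logarithmic gaps. On graphs of unbounded degree, we have not determined the rate for fixed schedules, or for adaptive protocols with $\sigma<1/k$.

## Proof of Theorem 1

### A.1. Notation

In a connected network with oriented edges and resistances $\rho_e$, a *$u$-flow* is a flow whose net inflow at the nodes is $u$. We use three standard facts about the electrical $u$-flow $f$:

- It minimizes the energy $\sum_e\rho_ef_e^2$ (Thomson's principle).
- It satisfies $|f_e|\le\|u\|_1$.
- The least squares fit $z$ to edge measurements $y_e$, with weights $1/\rho_e$, satisfies $\langle u,z\rangle=\sum_ef_ey_e$.

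Vectors on items are extended by zero to probes.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. For $w,w'$ with entries in $[1/b,b]$, Lagrange's identity gives

$$\sin^2(w',w)=\frac{\sum_{i<j}(w'_iw_j-w'_jw_i)^2}{\|w'\|^2\|w\|^2}\asymp\frac{\|\Pi(\log w'-\log w)\|^2}{n}.\tag{6}$$

Choose $\varepsilon>0$ and $T\ge4$ so that, for every $\theta\in\Theta$, every specimen satisfies

$$P(U<-1)\ge2\varepsilon,\qquad P(U>3)\ge2\varepsilon,\qquad P(|U|>T-1)\le\varepsilon/2.$$

Let $\mathcal A$ be the event that, in every batch, all probes in $[0,2]$ are retained, some probe lies in $[1,2]$, and all retained probes lie in $[-T,T]$. Chernoff bounds give $P(\mathcal A^c)\le Cn^2e^{-cm}$.

### A.2. Decomposing the sources of error

There are four sources of error: the bias of $g$, the randomness of the first rulers, the random weights, and the gaps between probes. We treat them in that order.

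Bias can accumulate along long paths, so it must be extremely small. We use polynomial approximation and factorial moments, a technique from Jiao *et al.* (2015) and Wu & Yang (2016). Write $\Delta g(N)=g(N+1)-g(N)$.

**Lemma 5.** *Let $\Psi$ be the distribution function of $\xi+\sigma\zeta$ or of $\xi-\xi'+\sigma\zeta$, with independent summands. For $m\ge C$, there is a function $g$ on the nonnegative integers such that*

$$|g(N)|\le C(1+N/m),\qquad|\Delta g|\le C/m,\qquad|\Delta^2g|\le C/m^2,$$

*and, whenever $|x|\le T_0:=T+\log b$ and $N\sim\mathrm{Poisson}(m\Psi(x))$,*

$$|Eg(N)-x|\le Ce^{-cm}.$$

*The constants are uniform in $\sigma\in[0,1]$.*

*Proof.* The function $\Psi$ is holomorphic and bounded in a complex neighborhood of $[-T_0-1,T_0+1]$, and $\Psi'$ is bounded below on that interval, uniformly in $\sigma$. Hence $\Psi^{-1}$ is holomorphic and bounded in a neighborhood of fixed width of $I=\Psi([-T_0-1,T_0+1])$.

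Truncating its Chebyshev series gives a polynomial $P$ of degree at most $J$ within $Ce^{-cJ}$ of $\Psi^{-1}$ on a smaller such neighborhood. In particular, $P,P',P''$ are bounded by $C$ within some fixed distance $\delta$ of $I$.

For $P(p)=\sum_jc_jp^j$, define

$$\tilde P(N)=\sum_jc_j\,N(N-1)\cdots(N-j+1)/m^j.$$

Then $E\tilde P(\mathrm{Poisson}(mp))=P(p)$ and $\Delta\tilde P=\widetilde{P'}/m$.

Fix $N$ with $p_0=N/m\in I$, and expand $P(p)=\sum_jb_j(p-p_0)^j$. Cauchy's estimate gives $|b_j|\le C\delta^{-j}$. The transform of $(p-p_0)^j$, evaluated at this $N$, is $j!$ times the coefficient of $t^j$ in $[e^{-t/m}(1+t/m)]^N$.

Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and $N\le m$, Cauchy's estimate on $|t|=\sqrt{jm}$ bounds this transform by $(ej/m)^{j/2}$ for $j\ge1$. Thus $|\tilde P(N)|\le C$ if $J\le\delta^2m/(4e)$. The same argument applies to $P'$ and $P''$.

Set $g=\tilde P$ on the integers in $mI$, and continue it affinely on both sides. This gives the three pointwise bounds.

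For $|x|\le T_0$, we have $P(N\notin mI)\le2e^{-c_1m}$. Also $\sum|c_j|\le C^J$, and $E(N/m)^{2j}\le Ee^{2jN/m}\le C^j$ for $j\le m$. Therefore $E\tilde P(N)^2\le C^J$. By Cauchy-Schwarz,

$$|Eg(N)-x|\le Ce^{-cJ}+C^Je^{-c_1m/2}.$$

Take $J=\lfloor c_2m\rfloor$ with $c_2$ small. ∎

Algorithm 1 uses this $g$, with $\Psi$ the distribution function of $\xi$.

### A.3. Analyzing the sources of error

The next lemma is stated generally enough to cover an imperfect judge.

**Lemma 6.** *Let each point of a Poisson process of total intensity $m$ carry a vector $(I_1,\dots,I_M)\in\{0,1\}^M$, and put $I_0=0$. Say that the point switches at $\ell$ if $I_\ell\ne I_{\ell+1}$. Suppose each point switches at most $W$ times, and let $\lambda_\ell$ be the expected number of points switching at $\ell$.*

*Let $N_\ell$ be the sum of $I_\ell$ over all points, and define $y_\ell$ as in Step 4. Then, for all real $f_\ell$,*

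$$\mathrm{Var}\Big(\sum_\ell f_\ell y_\ell\Big)\le\frac{CW}{m^2}\sum_\ell\lambda_\ell f_\ell^2.$$

*Proof.* The Poisson Poincaré inequality (Last & Penrose, 2017, Chapter 18) bounds a variance by the expected squared change caused by adding one point, integrated against the intensity.

Let $S_\ell$ count the points switching at $\ell$, so that $|N_{\ell+1}-N_\ell|\le S_\ell$. Put $Z=\sum|f_\ell|S_\ell$. By Lemma 5, adding a point changes $\sum f_\ell y_\ell$ by at most

$$\frac Cm\sum_\ell|f_\ell|\,1\{\text{the point switches at }\ell\}+\frac{C}{m^2}Z.$$

Put $A=W\sum\lambda_\ell f_\ell^2$. By Cauchy-Schwarz, the square of the displayed sum integrates to at most $A$. Since $Z$ adds that same sum over all points, $\mathrm{Var}\,Z\le A$ and $(EZ)^2\le mA$. The required variance is therefore at most $CA/m^2+Cm(1+m)A/m^4$. ∎

**Lemma 7.** *Give a fixed connected network resistances $1+K_e$, where the $K_e\sim\mathrm{Poisson}(\lambda_e)$ are independent. Let $f(K)$ be its electrical $u$-flow. For every deterministic $u$-flow $f^*$,*

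$$E\sum_e\lambda_ef_e(K)^2\le4\sum_e(1+\lambda_e)(f_e^*)^2.$$

*Proof.* Fix all resistances except $\rho_e$. If $e$ is a bridge, its current is constant. Otherwise the current is $V_0/(\rho_e+R_0)$, where $V_0$ and $R_0\ge0$ are the voltage and effective resistance across its ends when $e$ is removed. Hence $|f_e(K)|\le2|f_e(K+\mathbf 1_e)|$. The Poisson identity now gives

$$\lambda_eEf_e(K)^2\le4\lambda_eEf_e(K+\mathbf 1_e)^2=4E[K_ef_e(K)^2].$$

Sum over $e$, and use Thomson's principle to bound $\sum K_ef_e(K)^2$ by $\sum(1+K_e)(f_e^*)^2$. ∎

For now, ignore the cap of $2m$ in Step 2. Given the probes, let $\lambda_{h\ell}$ be the mean of $K_{h\ell}$.

**Lemma 8.** *On $\mathcal A$, the network in (5) has a $u$-flow $f^*$, depending only on the probes, with*

$$E\Big[1_{\mathcal A}\sum_{h,\ell}(1+\lambda_{h\ell})(f^*_{h\ell})^2\Big]\le C\Big(m\,u^TD^{-1}u+\frac{u^TL^\dagger u}{m}\Big).$$

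*Proof.* We first construct a flow on the port graph. Put $\nu_h=-u_i/d_i$ for $h=(i,e)$. Let $F_{i,e}$ be the current leaving $i$ along $e$ in the electrical $u$-flow of $G$. Send this current from $(i,e)$ to the other port of $e$.

The remaining outflows $\nu_h-F_{i,e}$ at the ports of $i$ sum to zero. Their squared norm is at most $\sum_eF_{i,e}^2$, because $\nu_h$ is the mean of the $F_{i,e}$. Route them electrically through the expander. Writing $\phi_{h\beta}$ for the resulting current leaving $h$ along $\beta$, we obtain

$$\sum_{\beta\ni h}\phi_{h\beta}=\nu_h,\qquad\sum_h\nu_h^2=u^TD^{-1}u,\qquad\sum_{h}\sum_{\beta\ni h}\phi_{h\beta}^2\le Cu^TL^\dagger u.\tag{7}$$

Next we lift this flow. Let $Z$ be uniform on $[0,1]$, and let $\mu_\beta$ be the law of the lowest probe of batch $\beta$ at or above $Z$. On $\mathcal A$, this probe exists and is retained. Define

$$f^*_{h\ell}=\sum_{\beta\ni h}\phi_{h\beta}\,\mu_\beta(\{a_{\ell+1},\dots,a_M\}).\tag{8}$$

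The path of $h$ delivers $\phi_{h\beta}\mu_\beta(a)$ to a probe $a\in\beta$. The path at the other end of $\beta$ removes the same amount. Also $f^*_{h0}=\nu_h$. Thus $f^*$ is a $u$-flow.

For $x\in\mathbb R$, let $x^-_\beta$ be the largest utility at most $x$ in the full batch $\beta$, or $-\infty$ if there is none. Let $\gamma_\beta(x)$ be the length of $(x_\beta^-,x]\cap[0,1]$. On $\mathcal A$,

$$\mu_\beta(\{a:U_a>x\})=P(Z>x)+\gamma_\beta(x).\tag{9}$$

The utility density is bounded below on $[0,1]$. So $P(\gamma_\beta(x)>t)\le e^{-cmt}$, and $E\gamma_\beta(x)^2\le C/m^2$ for every fixed $x$. The same bound holds when $x$ is the utility of a probe: use independence for probes of other batches, and $\gamma_\beta(U_a)=0$ for $a\in\beta$.

A port has at most four batches. By (7)–(9), whenever $U_{a_\ell}\le x<U_{a_{\ell+1}}$,

$$(f^*_{h\ell})^2\le B_h(x):=5\Big(\nu_h^2+\sum_{\beta\ni h}\phi_{h\beta}^2\gamma_\beta(x)^2\Big).$$

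For $\ell=0$, this holds for all $x<U_{a_1}$. Consequently the contribution of port $h=(i,e)$ is at most

$$\nu_h^2+\sum_{\beta\ni h}\sum_{a\in\beta}B_h(U_a)+m\int B_h(x)\,d\Psi(x-\theta_i).$$

Its expectation is at most $Cm\nu_h^2+Cm^{-1}\sum_\beta\phi_{h\beta}^2$. Summing and using (7) proves the lemma. ∎

*Proof of Theorem 1.* Condition on the probes and the second rulers. The electrical $u$-flow $f$ is then fixed, and $\langle u,\hat\theta\rangle=\sum f_{h\ell}y_{h\ell}$.

Assign the value $\theta_i$ to item $i$ and $U_a$ to probe $a$. On $\mathcal A$, Lemma 5 shows that each $y_{h\ell}$ estimates the corresponding difference of values with bias at most $Ce^{-cm}$. There are at most $4n^2m$ network edges, so the conditional bias is at most $Cn^2me^{-cm}\|u\|_1$.

The first rulers are independent across ports. Apply Lemma 6 with $I_\ell$ indicating that a ruler specimen lies below $a_\ell$, so that $W=1$. The conditional variance is at most $Cm^{-2}\sum\lambda_{h\ell}f_{h\ell}^2$. Lemmas 7 and 8 bound its expectation on $\mathcal A$ by

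$$C\big(u^TD^{-1}u/m+u^TL^\dagger u/m^3\big).$$

It remains to account for $\mathcal A^c$ and the cap in Step 2. These events have total probability at most $Cn^2e^{-cm}$. With or without the cap, the error has $L^4$ norm at most $Cn^2m\|u\|_1$, by the bounds on $g$ and $f$. Cauchy-Schwarz therefore bounds their contributions by a polynomial in $n,m$ times $e^{-cm}$.

For $k\ge C\log n$, all these remainder terms are absorbed in (2), since $\|u\|^2\le n\,u^TD^{-1}u$. The same estimates give

$$|E\langle u,\hat\theta-\theta\rangle|\le e^{-ck}\|u\|.\tag{10}$$

Finally, center $\hat\theta$, clip its entries to $[-\log b,\log b]$, and exponentiate. Clipping does not increase the distance to $\Pi\theta$. Sum (2) over an orthonormal basis of $\mathbf 1^\perp$ and apply (6) to obtain the sine bound. ∎

## Proof of Theorem 2

Write $P_\theta$ for the law of the data and $e^{-V}$ for the density of $\xi$. Both noise laws satisfy

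$$e^{-V}\le\tfrac12,\qquad|V'''|\le V'',\qquad EV'(\xi)^2=EV''(\xi)=1.$$

Let $H$ be a fixed finite graph on specimens, with isolated vertices removed. Suppose its edges join specimens of equal or adjacent items. For $e=\{i,j\}\in E$, let $S_e$ be a set containing both ends of every $H$-edge between items $i$ and $j$. With $\delta_a$ denoting degree in $H$, choose $\alpha,\kappa\ge1$ such that

$$\sum_{a\in S_e}\delta_a\le\alpha\quad\text{for all }e,\qquad\sum_{a'\sim a}\delta_{a'}\le\kappa\quad\text{for all }a.$$

Put $\omega=1/(4\sqrt\kappa)$.

**Lemma 9.** *Suppose the data are a randomized function of the gaps $U_a-U_{a'}$, $aa'\in H$, clipped to $[-\omega/2,\omega/2]$. Then, for all $\theta,v\in\mathbb R^n$ and an absolute constant $C$,*

$$\|P_\theta-P_{\theta+v}\|_{\rm TV}^2\le C\alpha\sqrt\kappa\;v^TLv.$$

*Proof.* Write $v_a=v_i$ for a specimen $a$ of item $i$. For $\eta>0$, define

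$$p_a=1+V''(\xi_a),\qquad\chi(t)=\frac1{\eta^2+(|t|-\omega/2)_+^2},$$

$$Q=\min_x\Big\{\sum_ap_a(x_a-v_a)^2+\sum_{aa'\in H}\chi(U_a-U_{a'})(x_a-x_{a'})^2\Big\}.$$

We prove below that, uniformly in $\theta$ and $\eta$,

$$EQ\le C\alpha\sqrt\kappa\;v^TLv.\tag{11}$$

Let $X=X(\xi)$ be the minimizer, and let $B$ be the edge-by-vertex incidence matrix of $H$. Then $MX=\mathrm{diag}(p)v$, where

$$M=\mathrm{diag}(p)+B^T\mathrm{diag}(\chi)B.$$

Differentiating in $\xi$ gives $\nabla X=-M^{-1}Z$, where

$$Z=\mathrm{diag}\big(p'_a(X_a-v_a)\big)+B^T\mathrm{diag}\big(\chi'\cdot BX\big)B.$$

The matrix $M^{-1}\mathrm{diag}(p)$ is stochastic, and $|p'_a|\le p_a$. Hence $X$ and $\nabla X$ are bounded for fixed $\eta$.

Let $A$ be $\mathrm{diag}(\sqrt p)$ stacked above $\mathrm{diag}(\sqrt\chi)B$. Then $M=A^TA$ and $Z=A^T\mathrm{diag}(q)A$, where $q$ has entries $(p'_a/p_a)(X_a-v_a)$ and $(\chi'/\chi)(X_a-X_{a'})$. The columns of $AM^{-1/2}$ are orthonormal, and $|\chi'|\le2\chi^{3/2}$. Therefore

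$$\mathrm{Tr}[(\nabla X)^2]=\|M^{-1/2}ZM^{-1/2}\|_F^2\le\|q\|^2\le\sum_a(X_a-v_a)^2+4\sum_{aa'}\chi\cdot(X_a-X_{a'})^2.\tag{12}$$

This is the type of estimate behind strong self-concordance of the logarithmic barrier (Laddha *et al.*, 2020). The idea of deforming a translation so that it respects hard constraints appears in Richthammer (2007).

For a vector field $Y$, put $\mathcal DY=\sum_a(V'(\xi_a)Y_a-\partial_aY_a)$. Integration by parts gives

$$E\langle\nabla\pi,Y\rangle=E[\pi\,\mathcal DY],\qquad E(\mathcal DY)^2=E\Big[\sum_aV''(\xi_a)Y_a^2+\mathrm{Tr}[(\nabla Y)^2]\Big].$$

The second identity follows from the first and $\partial_a\mathcal DY=V''(\xi_a)Y_a+\mathcal D(\partial_aY)$. By mollification, both hold for bounded Lipschitz $\pi$ and $Y$. With (12), they yield $E[\mathcal D(v-X)]^2\le4EQ$.

Let $\pi$ be a smooth $[0,1]$-valued function of the clipped gaps. The derivative of $E_\theta\pi$ in direction $v$ is

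$$E\langle\nabla\pi,v\rangle=E[\pi\,\mathcal D(v-X)]+E\langle\nabla\pi,X\rangle.$$

The first term has absolute value at most $2\sqrt{EQ}$. The second involves only differences $X_a-X_{a'}$ across edges whose gap is at most $\omega/2$. On those edges $\chi=\eta^{-2}$, so $|X_a-X_{a'}|\le\eta\sqrt Q$. By (11), the second term vanishes as $\eta\to0$.

Integrate from $\theta$ to $\theta+v$ and take the supremum over $\pi$. This bounds the total variation distance between the laws of the clipped gaps, and hence between the laws of the data. ∎

### B.1. Proof of Equation (11)

Call an edge of $H$ *tight* if its gap has absolute value at most $\omega$. Call the components formed by tight edges *clusters*. In each cluster choose a root, and set $x_a=v_{\rm root}$ throughout the cluster. We use this $x$ to bound $Q$.

Edges within a cluster cost nothing. An edge $aa'$ between clusters costs at most

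$$12\,Y_{aa'}\big[(v_a-v_{a'})^2+(x_a-v_a)^2+(x_{a'}-v_{a'})^2\big],$$

where $Y_{aa'}=1\{|U_a-U_{a'}|>\omega\}/(U_a-U_{a'})^2$. The density bound gives

$$P(aa'\text{ is tight}\mid U_a)\le\omega,\qquad E[Y_{aa'}\mid U_a]\le1/\omega.\tag{13}$$

At most $\alpha$ edges of $H$ lie over any edge of $G$. So the terms $(v_a-v_{a'})^2$ contribute at most $12(\alpha/\omega)v^TLv$ in expectation.

For the other terms, take a simple tight path $a=a_0,a_1,\dots$ to the root. By Cauchy-Schwarz,

$$(x_a-v_a)^2\le\sum_{\ell\ge1}2^\ell(v_{a_\ell}-v_{a_{\ell-1}})^2.$$

A nonzero step lies over some $e=\{i,j\}\in E$, and both its ends belong to $S_e$. One of them has the even index $2\lfloor\ell/2\rfloor$. Hence

$$(x_a-v_a)^2\le3\sum_{e=\{i,j\}}(v_i-v_j)^2\sum_{q\ge0}4^q\,\#\{\text{simple tight paths of length }2q\text{ from }a\text{ to }S_e\}.\tag{14}$$

If $a'$ lies in a different cluster from $a$, it is on none of these paths. For a fixed simple path of length $2q$ from $a$ that avoids $a'$, successive use of (13) gives

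$$E[Y_{aa'}1\{\text{the path is tight}\}]\le\omega^{2q-1}.$$

Reading the path backwards and appending $a'$ produces a walk of length $2q+1$ starting in $S_e$. There are at most $\alpha\kappa^q$ such walks: at most $\alpha$ choices for the start and first step, and at most $\kappa$ for each further pair of steps.

Similarly, $E[p_a1\{\text{the path is tight}\}]\le2\omega^{2q}$, and at most $\alpha\kappa^q$ paths of length $2q$ end in $S_e$. Substituting (14) into both parts of the objective gives

$$EQ\le\frac{C\alpha}{\omega}\,v^TLv\sum_{q\ge0}(4\omega^2\kappa)^q.$$

Since $4\omega^2\kappa=1/4$, this proves (11). ∎

### B.2. From total variation to estimation error

**Lemma 10.** *Suppose an experiment uses at most $2kd_i$ specimens of each item $i$, and*

$$\|P_\theta-P_{\theta+v}\|^2_{\rm TV}\le C_0\,v^TLv/\tau\quad\text{for all }\theta,v.\tag{15}$$

*Then both assertions of Theorem 2 hold with this $\tau$, and with $c$ depending on $b$ and $C_0$.*

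*Proof.* Draw all $2kd_i$ specimens of each item in advance. Each has location Fisher information one. So even observing their utilities gives

$$\|P_\theta-P_{\theta+v}\|_{\rm TV}^2\le k\,v^TDv.\tag{16}$$

If $0,v\in\Theta$ have total variation distance at most $1/2$, Le Cam's two-point argument gives $\sup\mathrm{Err}(s,t)\ge c(v_s-v_t)^2$.

The harmonic potential equal to $1$ at $s$ and $0$ at $t$ takes values in $[0,1]$ and has energy $1/R_{st}$. Take $v$ to be this potential times $c\min\{1,\sqrt{\tau R_{st}}\}$, and use (15). Then take $v=ce_s/\sqrt{kd_s}$ and $v=ce_t/\sqrt{kd_t}$, and use (16). The largest of these three bounds gives (3).

For (4), let $A$ be either $L/\tau$ or $k\Pi D\Pi$. In both cases $A^\dagger_{ii}\le1/\log n$, because $L^\dagger_{ii}\le R_{\max}$ and $(k\Pi D\Pi)^\dagger\preceq I/k$. Let $(\lambda_j,\psi_j)$ be orthonormal eigenpairs of $A$ on $\mathbf 1^\perp$. For a small constant $\epsilon_0$, set

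$$\theta^z=\tfrac12(\log b)\mathbf 1+\epsilon_0\sum_jz_j\lambda_j^{-1/2}\psi_j,\qquad z\in\{-1,1\}^{n-1}.$$

By Hoeffding's inequality and a union bound, at least $7/8$ of these vectors lie in $\Theta$. For each $j$, at least $3/4$ of the pairs differing only in $z_j$ therefore have both members in $\Theta$. By (15) or (16), each pair has total variation distance at most $1/2$.

Apply the two-point argument to $\langle\psi_j,\theta\rangle$, average over these pairs, and sum over $j$. This gives

$$\sup_{\theta\in\Theta}E\|\Pi(\hat\theta-\theta)\|^2\ge c\,\mathrm{Tr}(A^\dagger).$$

Any estimate $\hat w$ can be replaced by a closest point of $[1,b]^n$ in sine distance, which at most doubles its error. So (6) gives a lower bound of $c\,\mathrm{Tr}(A^\dagger)/n$ on the expected squared sine.

Finally, eigenvalue interlacing shows that $\mathrm{Tr}(\Pi D\Pi)^\dagger$ is at least $\sum_i1/d_i$ with its largest term removed. The remaining terms sum to at least one, so this is at least $\mathrm{Tr}(D^{-1})/2$. This proves (4). ∎

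*Proof of Theorem 2.* Let $H$ join specimens that share a pool, and let $S_e$ consist of the specimens in the pool of $e$. The rankings are functions of the clipped gaps. Every degree in $H$ is at most $2kr$, so we may take $\alpha=4k^2r$ and $\kappa=4k^2r^2$. Lemma 9 gives (15) with $\tau=1/(r^2k^3)$. Apply Lemma 10. ∎

## Proof of Theorem 3

### C.1. The lower bound

A protocol touches at most $2kd_i$ specimens of item $i$, so it suffices to prove (15).

Let $\Phi$ be the distribution function of $\zeta$. Since its density is Lipschitz, $(\Phi')^2\le C\Phi(1-\Phi)$. Suppose $\sigma>0$, and condition on all the $\xi_a$ and on the protocol's own randomness. Given the past, a comparison on $\{i,j\}$ has Fisher information at most $C(v_i-v_j)^2/\sigma^2$ in direction $v$. The chain rule for Fisher information, followed by integration along the segment, gives

$$\|P_\theta-P_{\theta+v}\|_{\rm TV}^2\le Ck\,v^TLv/\sigma^2.\tag{17}$$

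This proves (15) when $\sigma\ge1/k$.

Now let $d$ be the maximum degree. Draw $2kd$ specimens of every item in advance, and let $H$ join all specimens of equal or adjacent items. We may take $\alpha=\kappa=C_dk^2$, so that $\omega/2=c_d/k$.

If $\sigma\le\omega/2$, every answer is determined by a clipped gap and the judge's independent error. The whole adaptive transcript is then a randomized function of the clipped gaps, and Lemma 9 gives (15). If $\sigma>\omega/2$, then $\sigma^2/k\ge c'_d\tau$, and (17) gives (15).

### C.2. The upper bound

**Large judge error.** Suppose $\sigma\ge\Lambda^{-2}$. On each edge make a $\mathrm{Poisson}(\lfloor k/2\rfloor)$ number of comparisons of fresh specimens. Output zero if any of these numbers exceeds $k$.

Lemma 5 for $\xi-\xi'+\sigma\zeta$, and Lemma 6 with $M=1$, give independent estimates of the edge differences. They have variance at most $C/k$ and exponentially small bias. Ordinary least squares yields $\mathrm{Err}(s,t)\le CR_{st}/k\le C\Lambda^4\tau R_{st}$, with the cap handled as in Theorem 1.

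**Small judge error.** Suppose $\sigma<\Lambda^{-2}$. Set

$$m=\lfloor\min\{1/\sigma,\ k/(C_1\Lambda)\}\rfloor,$$

where $1/0=\infty$ and $C_1$ is a large constant. The hypothesis on $k$ ensures that $\Lambda$ is large and $m\ge\Lambda^2/2$. We modify Algorithm 1 as follows:

1. Use merge sort to order each batch before discarding its ends. Use it again to order the retained probes at each port.
2. Use one ruler per port. Let $N_\ell$ count the wins of $a_\ell$ in one new comparison with each ruler specimen. Take $g$ from Lemma 5 for $\xi+\sigma\zeta$.
3. In (5), use resistance $m$ for $\ell=0$ and resistance $1$ otherwise.

We first analyze this procedure, and then show that most comparisons in its second step can be omitted.

*Approximate sorting.* The judge is correct whenever the gap exceeds $\sigma$. Say that a list has error $t$ if no entry exceeds a later entry by more than $t$. Merging two such lists gives error at most $t+\sigma$, since an output entry exceeds the current head of the other list by at most $\sigma$.

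Merge sort on at most $6m$ specimens therefore has error

$$\sigma'=\sigma\lceil\log_2(6m)\rceil=O(\Lambda/m).$$

In particular, its $j$th entry is within $\sigma'$ of the true $j$th order statistic.

Fix a large constant $A$. Chernoff and union bounds show that, outside an event of probability $(nk)^{-A}$, every batch has the following properties:

- More than $\lceil\varepsilon m\rceil$ probes lie in each of $(-\infty,-1)$ and $(3,\infty)$, and fewer than $\varepsilon m$ lie outside $[-T+1,T-1]$.
- Every subinterval of $[-T,T]$ of length $C\Lambda/m$ contains a probe.
- Every interval of length $\Lambda/m$ contains at most $C\Lambda$ probes.

On this event $\mathcal A$ holds. Each retained batch has gaps $O(\Lambda/m)$ and contains a probe within $O(\Lambda/m)$ of $1$. Hence consecutive entries in every port list differ by $O(\Lambda/m)$.

*Variance.* Condition on the probes and their lists. A ruler specimen can switch at $\ell\ge1$ only if it lies within $O(\Lambda/m)$ of $U_{a_\ell}$. Lemma 6 therefore applies with $W=O(\Lambda)$, with $\lambda_\ell=O(\Lambda)$ for $\ell\ge1$, and with $\lambda_0\le m$. The conditional variance is at most $C\Lambda^2/m^2$ times the energy of any $u$-flow.

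Use the flow (8). We now have $\gamma_\beta(x)=O(\Lambda/m)$ for all $x$. The probes listed after $a_\ell$ include all retained probes at that port above $U_{a_\ell}+\sigma'$, and none below $U_{a_\ell}-\sigma'$. By (9), their $\mu_\beta$-mass is $P(Z>U_{a_\ell})+O(\Lambda/m)$. Thus

$$f^*_{h0}=\nu_h,\qquad|f^*_{h\ell}|\le|\nu_h|+\frac{C\Lambda}m\sum_{\beta\ni h}|\phi_{h\beta}|.$$

By (7), the conditional variance is at most

$$C\Lambda^4\big(u^TD^{-1}u/m+u^TL^\dagger u/m^3\big).\tag{18}$$

*Number of comparisons.* To compute the counts, separately merge sort the ruler together with the port's probes. Outside another event of probability $(nk)^{-A}$, all rulers obey the cap and have at most $C\Lambda$ specimens in each interval of length $\Lambda/m$.

Entries more than $C'\Lambda$ positions apart then differ by more than $\sigma$, in the listed direction. Their comparisons are predetermined and can be omitted. One run therefore uses at most $C_1m\Lambda$ comparisons per edge.

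The moment bound in the proof of Theorem 1 still applies. For large $A$, the exceptional events and the bias of $g$ contribute at most $(nk)^{-10}\|u\|$ to the bias, and at most $(nk)^{-10}\|u\|^2$ to the mean squared error.

Average $\lfloor k/(C_1m\Lambda)\rfloor$ independent runs. By (18), the mean squared error is at most

$$C\Lambda^5\left(\frac{u^TD^{-1}u}{k}+\frac{u^TL^\dagger u}{km^2}\right).$$

Since $m^{-2}\le C(\sigma^2+\Lambda^2/k^2)$, taking $u=e_s-e_t$ finishes the proof. ∎

## Proof of Theorem 4

**Lower bound.** Let $H$ consist of the scheduled pairs, and let $d$ be the maximum degree of $G$. The $H$-degrees of the specimens of any one item sum to at most $2kd$. We may therefore take $\alpha=4kd$ and $\kappa=2kd(d+1)$. Lemmas 9 and 10 give the result with $\tau=k^{-3/2}$.

**Upper bound.** Consider the powers of two $\rho$ in the range

$$C_2\Lambda\le\rho\le\sqrt{k/(2\Lambda)},$$

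where $C_2$ is large. There is at least one such $\rho$, and there are at most $\Lambda$.

For each $\rho$, run Algorithm 1 with $\rho$ in place of $k$, comparing all pairs within each pool. This is a fixed schedule with at most $2\rho^2$ comparisons per edge. Let $\hat\theta^\rho$ be the average of $\lfloor k/(2\Lambda\rho^2)\rfloor$ independent runs. The total budget is at most $k$ per edge. By (10), the bias is at most $(nk)^{-10}\|u\|$, so (2) gives

$$E\langle u,\hat\theta^\rho-\theta\rangle^2\le\frac{C\Lambda}{k}\Big(\rho\|u\|^2+\frac{u^TL^\dagger u}{\rho}\Big).$$

Let $(\lambda_j,\psi_j)$ be orthonormal eigenpairs of $L$ on $\mathbf 1^\perp$. Assign $j$ to the available $\rho$ closest in ratio to $\lambda_j^{-1/2}$. Let $\Pi_\rho$ project onto the eigenvectors assigned to $\rho$, and set $\hat\theta=\sum_\rho\Pi_\rho\hat\theta^\rho$. Independence and the bias bound give

$$E\langle u,\hat\theta-\theta\rangle^2\le\frac{C\Lambda}k\sum_j\langle u,\psi_j\rangle^2\Big(\Lambda+\lambda_j^{-1/2}+\sqrt{\Lambda/k}\;\lambda_j^{-1}\Big).\tag{19}$$

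It remains to bound the middle term for $u=e_s-e_t$. Let $x$ be the projection of $e_s$ onto the eigenvectors with eigenvalues in $(0,\lambda]$. Then $x_s=\|x\|^2$. Since $x\perp\mathbf 1$, some vertex has a nonpositive entry. Telescoping $x_i|x_i|$ along a simple path from $s$ to that vertex gives

$$x_s^2\le\sum_{ij\text{ on the path}}|x_i-x_j|(|x_i|+|x_j|)\le2\sqrt\lambda\,\|x\|^2.$$

Thus $\|x\|^2\le2\sqrt\lambda$, and the same holds with $t$ in place of $s$. Each dyadic range of eigenvalues therefore contributes $O(1)$ to $\sum_j\langle u,\psi_j\rangle^2\lambda_j^{-1/2}$. All nonzero eigenvalues lie in $[n^{-2},n]$, so this sum is $O(\log n)$. Substituting into (19) yields

$$\mathrm{Err}(s,t)\le C\Lambda^2\left(\frac1k+\frac{R_{st}}{k^{3/2}}\right).\qquad∎$$
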